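# Polynomial Time Inference of Unions of Tree Pattern Languages over Arbitrary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unions of $k$ tree pattern languages are known to be polynomial time inferable from positive data when the alphabet has more than $k$ functors. We remove the condition on the alphabet. For every finite alphabet and every $k$, we find a minimal union of at most $k$ tree pattern languages containing a sample of size $N$ in time $2^{O(k^4)}N^{2k+O(1)}$. This yields a consistent and conservative inference machine. On examples of size at most $n$, the machine stores at most $\binom{2n+k}{k}$ examples and computes at most that many guesses. Under the Strong Exponential Time Hypothesis, the exponent of $N$ cannot be lowered below $k$ for any alphabet with a functor of arity at least two.

## 1 Introduction

A learner that sees only positive examples is never told that its guess is too large. The usual remedy is to guess a minimal language containing the examples [1]. We study the cost of doing so for unions of $k$ tree pattern languages, where a tree pattern is a first-order term and its language consists of its ground instances.

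For $k=1$, the least generalization of Plotkin [16] and Reynolds [17] solves the problem. Arimura, Shinohara and Otsuki [3] gave a polynomial time algorithm for $k=2$ and alphabets with at least three functors. They later extended it to every fixed $k$ and alphabets with more than $k$ functors [4]; see also [5]. Such alphabets guarantee *compactness with respect to containment*: a pattern language contained in a union of $k$ pattern languages is contained in one of them. Unions can then be compared pattern by pattern.

Over a small alphabet this method fails. Take a constant $a$ and a binary functor $f$, put $b=f(a,f(a,a))$ and $b'=f(f(a,a),a)$, and consider the examples
$$f(a,a),\quad f(b,b),\quad f(b',a).$$
They are covered by the pair
$$\{f(a,a),\ f(f(x,y),z)\},$$
in which each pattern is the least generalization of the examples missed by the other. Under compactness this would imply minimality. Here, however, the pair
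$$\{f(x,x),\ f(b',a)\}$$
defines a strictly smaller union, because the instances of $f(x,x)$ are divided between the two earlier patterns. Any fixed alphabet loses compactness once $k$ is large enough.

Other work on these unions changes the learning problem. Arimura, Ishizaka and Shinohara [2] use equivalence and membership queries. Goldman and Kwek [8] predict labels from positive and negative examples by a reduction to Winnow. Ng and Shinohara [14] study positive data, but choose a guess by minimizing its number of small trees. Deciding whether two patterns fit given positive and negative examples is NP-complete [10]. To our knowledge, no polynomial time algorithm for minimal unions was known for general $k$ without compactness.

In this paper we give such an algorithm, and conclude that unions of $k$ tree pattern languages are polynomial time inferable for **every alphabet and every $k$** (Theorem 9). The memory of our machine and its number of mind changes are bounded by a polynomial in the size of the largest example.

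We first prove a substitute for compactness. If $k$ patterns cover the language of $q$, then this language is a union of pieces, each lying within a single pattern and each obtained from $q$ by fixing fewer than $k$ functors. With this fact, a search tree whose size depends only on $k$ can shrink a given union while keeping the sample. One pass over polynomially many such searches produces a minimal union.

Finally, we show that the exponent of our running time is optimal up to a factor of two and an additive constant, assuming the Strong Exponential Time Hypothesis (Theorem 15).

## 2 Preliminaries

This section fixes notation and describes tree patterns by elementary tests.

### 2.1 Tree Pattern Languages

An *alphabet* $\Sigma$ is a finite set of functors with arities, including a constant $a$. A *tree pattern* is a term built from functors and variables, and a *ground tree* is a pattern without variables. We write $p\le q$ if $p=\theta(q)$ for some substitution $\theta$. The set of ground trees $w\le p$ is $L(p)$, and $L(P)=\bigcup_{p\in P}L(p)$. A *$k$-union* is a language $L(P)$ with $1\le\sharp P\le k$, where $\sharp$ denotes cardinality. The class of $k$-unions is $\mathcal{TPL}(\Sigma)^k$.

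The number of nodes of $p$ is $|p|$, and $\|P\|=\sum_{p\in P}|p|$. In time bounds, an $O(1)$ in the exponent is an absolute constant. Other hidden constants may depend on $\Sigma$.

We use the following standard facts [16, 17].

- Every nonempty finite set $T$ of ground trees has a *least generalization* $\operatorname{lg}(T)$, computable in polynomial time. It satisfies $T\subseteq L(p)$ iff $\operatorname{lg}(T)\le p$.
- Let $\theta,\theta'$ be ground substitutions. Suppose that $\theta(y)$ and $\theta'(y)$ have different root labels for each variable $y$ of $t$, and that distinct variables receive distinct pairs $(\theta(y),\theta'(y))$. Then $t$ is the least generalization of $\{\theta(t),\theta'(t)\}$.
- Two patterns with a common instance have a greatest common instance.

A *path* is a sequence $\alpha=(f_1,i_1)\cdots(f_d,i_d)$ with $d\ge0$ and $1\le i_j\le\mathit{arity}(f_j)$. It is a *node* of $t$ if one can walk down from the root of $t$, finding the label $f_j$ and taking the $i_j$-th child at step $j$. The subtree reached is $t/\alpha$. Thus a path records the labels above its end, but not the label at its end. A node is a *functor node* or a *variable node* according to its label. Every path is a prefix of itself.

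**Definition 1.** A pattern $t$ *passes* the *label test* $[\alpha:f]$ if $\alpha$ is a node of $t$ labeled by the functor $f$. For $\alpha\ne\beta$, it passes the *equality test* $[\alpha=\beta]$ if both paths are nodes of $t$ and $t/\alpha=t/\beta$.

We identify $[\alpha=\beta]$ with $[\beta=\alpha]$. Let $A(t)$ be the set of tests passed by $t$, and let $A(T)=\bigcup_{t\in T}A(t)$. Then $\sharp A(T)\le\|T\|^2$. The ground trees passing a test $c$ form the set $L(c)$. A *$k$-clause* is a tuple $C=(c_1,\dots,c_k)$ of tests, and $L(C)=\bigcup_jL(c_j)$. The two kinds of tests correspond to the two shapes of maximal patterns in [3, Lemma 7].

An ordered pair of distinct nodes of $p$ carrying the same variable is called a pair of *twins* of $p$.

**Lemma 1.**

1. We have $t\le p$ iff $t$ passes the label tests in $A(p)$ and the tests $[\alpha=\beta]$ for all twins of $p$. In this case $A(p)\subseteq A(t)$.
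2. A test passed by all members of $T$ is passed by $\operatorname{lg}(T)$.
3. Let $\emptyset\ne T\subseteq L(P)$, $\sharp P\le k$, and let $w\notin L(P)$ be a ground tree. There are $p_1,\dots,p_k\in P$ and tests $c_j\in A(p_j)\cap A(T)$ such that $T\subseteq\bigcup_jL(p_j)$ and $w$ fails every $c_j$.

*Proof.* Part 1 restates the definition of matching. For part 2, build a pattern from the one or two paths of the test, putting fresh variables at the children off these paths. Put $f$ with fresh arguments at the end of the path of a label test, or one common fresh variable at the two ends of an equality test. Passing the test is equivalent to being an instance of this pattern, so part 2 follows. For part 3, discard the patterns whose languages miss $T$, list the rest with repetitions, and choose $c_j$ by part 1. □

Consider a rational vector space with basis vectors $e_\alpha$ and $e_{\alpha,f}$. Associate with $[\alpha:f]$ the vector $e_{\alpha,f}$, and with $[\alpha=\beta]$ the vector $e_\alpha-e_\beta$, with either sign. Write $\vec c$ for the vector of $c$, and $V(t)$ for the span of the vectors of $A(t)$.

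**Lemma 2.** $\dim V(t)\le2|t|$, and $\vec c\in V(t)$ iff $t$ passes $c$.

*Proof.* Each node of $t$ contributes at most two basis vectors. Define a linear functional as follows. Send $e_{\alpha,f}$ to $0$ if $t$ passes $[\alpha:f]$, and to $1$ otherwise. For $\alpha\neq\beta$, give $e_\alpha$ and $e_\beta$ equal values exactly when $t$ passes $[\alpha=\beta]$. This functional vanishes on $V(t)$, but not on the vector of any failed test. □

### 2.2 Inductive Inference from Positive Data

We use Gold's model [7] with the efficiency requirement of [3]. A *sample* is a nonempty finite set of ground trees. An inference machine reads an enumeration $w_1,w_2,\dots$, possibly with repetitions, of an unknown $k$-union $L$. At stage $i$ it has seen $S_i=\{w_1,\dots,w_i\}$ and outputs a set $P_i$ of at most $k$ patterns.

The machine *identifies* the class if, on every such enumeration, its guesses are eventually constant and define $L$. It is *consistent* if $S_i\subseteq L(P_i)$ always holds, and *conservative* if $w_{i+1}\in L(P_i)$ implies $P_{i+1}=P_i$.

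**Definition 2.** The class is *polynomial time inferable from positive data* if a consistent and conservative machine identifies it and spends time polynomial in $\|S_i\|$ at stage $i$.

Convergence will follow from the next statement, a form of Wright's result on unions [18].

**Proposition 3.** For every $k\ge0$ and every set $W$ of ground trees, there is a finite $F\subseteq W$ such that $F\subseteq L(C)$ implies $W\subseteq L(C)$ for all $k$-clauses $C$.

*Proof.* We may assume that $W$ has an element $w$. For $k=0$ take $F=\{w\}$. For $k>0$ and each $c\in A(w)$, choose $F_c$ inductively for $W-L(c)$ and $k-1$. Put $F=\{w\}\cup\bigcup_cF_c$. A clause covering $F$ contains some $c\in A(w)$. Its other tests cover $F_c$, and hence $W-L(c)$. □

If all functors are constants, one may guess the sample itself until it has more than $k$ elements, and a single variable afterwards. This meets all our upper bounds. From now on we assume that some functor has positive arity.

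## 3 Inference of Unions over Arbitrary Alphabets

We prove the substitute for compactness and then construct the inference machine. One subroutine is postponed to Section 4.

### 3.1 Containment without Compactness

Fix a pattern $q$, and choose one node $\pi_x$ carrying each of its variables $x$. The paths $\pi_x\delta$ are the *sites* of $q$. If $\gamma=\pi\delta$, where $\pi$ is any node of $q$ carrying $x$, we put $\bar\gamma=\pi_x\delta$ and call $\gamma$ a *copy* of this site. For every $t\le q$,
$$\gamma\text{ is a node of }t\text{ iff }\bar\gamma\text{ is, and then }t/\gamma=t/\bar\gamma.\tag{$*$}$$

**Definition 3.** A pattern $v=\sigma(q)$ is a *linear instance* of $q$ if no variable occurs twice in the list of the terms $\sigma(x)$, where $x$ ranges over the distinct variables of $q$. Let $\Gamma(v)$ be the set of sites that are functor nodes of $v$. The *weight* of $v$ is $\sharp\Gamma(v)$.

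A linear instance $v$ has two immediate properties.

- **(L1)** Every functor node $\gamma$ of $v$ is a functor node of $q$ or has $\bar\gamma\in\Gamma(v)$.
- **(L2)** Twins of $v$ are copies of the same site.

Let $w\in L(q)$, and fix a ground tree $u$ with $|u|>|w|$. For a site $e$ that is a node of $w$, the *mutant* $w^e\in L(q)$ is obtained by replacing the subtrees at all copies of $e$. The replacement is $u$ if $w/e=a$, and $a$ otherwise. In both cases the label at $e$ changes.

**Lemma 4.** If $e\ne e'$ and $w^e,w^{e'}\in L(p)$, then $w\in L(p)$.

*Proof.* It suffices to show $w\le\operatorname{lg}\{w^e,w^{e'}\}$. Suppose that one site, say $e$, is a prefix of the other. The two mutants have different labels at $e$ and agree outside the subtrees at its copies. Their least generalization is therefore $w$ with one variable placed at all copies of $e$.

Otherwise, place one variable at the copies of $e$ and another at the copies of $e'$. To obtain the two mutants, these variables take the pairs of values
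$$(w^e/e,\ w/e)\quad\text{and}\quad(w/e',\ w^{e'}/e').$$
Within each pair the root labels differ. If the pairs were equal, both replacements would be subtrees of $w$, so both would be $a$. This would give $w^e/e=w/e=a$, which is impossible. Hence the pattern constructed is the least generalization. □

**Theorem 5.** *Let $L(q)\subseteq L(P)$ and $\sharp P\le k$. For every $w\in L(q)$ there are $p\in P$ and a linear instance $v$ of $q$ of weight less than $k$ such that $w\le v\le p$.*

*Proof.* For $w\in L(q)\cap L(p)$, let $\mu(q)$ be the greatest common instance of $q$ and $p$, and write $w=\rho(\mu(q))$. Call a variable *repeated* if it occurs more than once in the list of the terms $\mu(x)$. Obtain $v(p,w)$ from $\mu(q)$ by applying $\rho$ to the repeated variables only. This is a linear instance of $q$, and $w\le v(p,w)\le p$. Let $e$ be a site that is a node of $w$.

1. If $e\in\Gamma(v(p,w))$, then $w^e\notin L(p)$. Indeed, the mutation changes either a functor of some $\mu(x)$, or the value at exactly one occurrence of a repeated variable in the list. Thus $w^e\not\le\mu(q)$, although $w^e\le q$.
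2. Otherwise the mutation changes only the value of a variable that is not repeated. Then $w^e\in L(p)$ and $v(p,w^e)=v(p,w)$.

Call $w\in L(q)$ *bad* if $v(p,w)$ has weight at least $k$ for every $p\in P$ with $w\in L(p)$. Suppose that bad trees exist, and choose one, $w$, matched by as few members of $P$ as possible. Take $p\in P$ matching it.

The sites in $\Gamma(v(p,w))$ give at least $k$ mutants outside $L(p)$. At most $k-1$ members of $P$ miss $w$, and each matches at most one of these mutants by Lemma 4. So for one of these mutants $w^e$, the members of $P$ matching $w^e$ form a proper subset of those matching $w$. For each $p'$ in this subset, statements 1 and 2 give $v(p',w^e)=v(p',w)$. Hence $w^e$ is bad, contrary to the choice of $w$. □

For $k=1$ we recover the familiar fact that $L(q)\subseteq L(p)$ implies $q\le p$.

### 3.2 Finding a Minimal Union

The following subroutine moves a union inside a prescribed clause. It is constructed in Section 4.

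**Proposition 6.** There is a procedure $\mathrm{REFINE}(S,P,C)$ that takes a sample $S$, a set $P$ of at most $k$ patterns, and a $k$-clause $C=(c_1,\dots,c_k)$ over $A(S)$, and has the following properties.

1. It either fails, or returns a set $Q$ of at most $k$ least generalizations of subsets of $S$ with $S\subseteq L(Q)\subseteq L(P)\cap L(C)$.
2. It does not fail if there are patterns $q_1,\dots,q_k$ such that $q_j$ passes $c_j$ and $S\subseteq\bigcup_jL(q_j)\subseteq L(P)$.
3. It runs in time $2^{O(k^4)}(\|S\|+\|P\|)^{O(1)}$.

**Algorithm 1.** ($\mathrm{MINL}(S)$)

1. Put $P:=\{\operatorname{lg}(S)\}$.
2. For each $k$-clause $C$ over $A(S)$, call $\mathrm{REFINE}(S,P,C)$. If it returns $Q$, put $P:=Q$.
3. Output $P$.

**Lemma 7.** Algorithm 1 finds a $k$-union that is minimal under inclusion among those containing $S$. It runs in time $2^{O(k^4)}\|S\|^{2k+O(1)}$.

*Proof.* Throughout the run, $L(P)$ contains $S$ and never grows. Let $P^*$ be the output, and suppose that $S\subseteq L(Q)\subsetneq L(P^*)$ with $\sharp Q\le k$. Choose $w\in L(P^*)-L(Q)$. Lemma 1(3) gives $q_1,\dots,q_k\in Q$ covering $S$ and a clause $C=(c_1,\dots,c_k)$ over $A(S)$ such that $q_j$ passes $c_j$ and $w\notin L(C)$.

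When $C$ was treated, the current union contained $L(P^*)$, and hence $L(Q)$. That call therefore succeeded. Consequently $L(P^*)\subseteq L(C)$, which contradicts the choice of $w$.

There are at most $\|S\|^{2k}$ calls, and $\|P\|\le k\|S\|$ in each. □

Our machine keeps an example only if some clause separates it from the examples already kept.

**Algorithm 2.** (inference machine) Begin with $K=P=\emptyset$. On reading $w_i$, do the following.

1. Add $w_i$ to $K$ if $K=\emptyset$, or if some $k$-clause $C$ over $A(K)$ satisfies $K\subseteq L(C)$ and $w_i\notin L(C)$.
2. If $w_i\notin L(P)$, put $P:=\mathrm{MINL}(K)$.
3. Output $P$.

We bound $\sharp K$ by the general position method that Lovász [13] and Frankl [6] used for set-pair inequalities.

**Lemma 8.** Let $t_1,\dots,t_m$ be ground trees of size at most $n$. Let $C_1,\dots,C_m$ be $k$-clauses with $t_i\notin L(C_i)$, and $t_j\in L(C_i)$ for $j<i$. Then $m\le\binom{2n+k}{k}$.

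*Proof.* The spaces $V(t_i)+\mathbb Q\vec c$, for $c$ in $C_i$, are finitely many and have dimension at most $2n+1$. A generic linear map $\varphi$ from their sum to $\mathbb Q^{2n+1}$ is injective on each of them. By Lemma 2, $\varphi(\vec c)\notin\varphi(V(t_i))$ for $c$ in $C_i$. Since $\mathbb Q$ is infinite, there is a vector $z_i$ orthogonal to $\varphi(V(t_i))$ and to none of these $\varphi(\vec c)$. Put
$$F_i(z)=\prod_{c\text{ in }C_i}\bigl(\varphi(\vec c)\cdot z\bigr).$$
Then $F_i(z_i)\ne0$, and $F_i(z_j)=0$ for $j<i$. So the $F_i$ are linearly independent homogeneous polynomials of degree $k$ in $2n+1$ variables. The space of such polynomials has dimension $\binom{2n+k}{k}$. □

We can now prove the main result.

**Theorem 9.** *For every alphabet $\Sigma$ and every $k\ge1$, the class $\mathcal{TPL}(\Sigma)^k$ is polynomial time inferable from positive data. The machine spends time $2^{O(k^4)}\|S_i\|^{2k+O(1)}$ at stage $i$. As long as all examples have size at most $n$, it stores at most $\binom{2n+k}{k}$ examples and computes at most that many new guesses.*

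*Proof.* We use Algorithm 2, which is plainly conservative. By Lemma 1(3), an example that is not stored lies in every $k$-union containing the current $K$. Since $K$ only grows, after Step 1 every $k$-union containing $K$ contains $S_i$. Hence the machine is consistent, and it computes a new guess only when it stores an example.

The stored examples and the clauses found in Step 1 satisfy the hypothesis of Lemma 8, where for the first example we take any clause that excludes it. This gives both counting bounds. The time bound follows from $K\subseteq S_i$ and Lemma 7.

Let $L$ be the target, and take $F\subseteq L$ from Proposition 3. Once $F\subseteq S_i$, we have $L\subseteq L(P)$. Otherwise Lemma 1(3) would give a clause covering $F$ but not $L$. On the other hand, $L(P)$ is a minimal $k$-union containing some subset of $L$. Therefore $L(P)=L$, and the guess never changes again. □

## 4 Computing a Refinement

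A natural attempt at Proposition 6 is to list the maximal patterns whose languages lie in $L(P)$. The list can be exponentially long, even for $k=2$.

**Example 1.** Let $\Sigma=\{a,f\}$ with $f$ binary, and write $\langle t_0,\dots,t_n\rangle$ for a list nested by $f$. Let
$$P=\{\langle a,\dots,a\rangle,\ \langle f(x,y),z_1,\dots,z_n\rangle\}.$$
Each of the $2^n$ patterns $\langle x,t_1,\dots,t_n\rangle$ with $t_i\in\{x,a\}$ is maximal among the patterns whose languages lie in $L(P)$.

We instead assign a few examples to each of the $k$ patterns sought. From their least generalization we extract tests that suffice to stay inside $L(P)$. All examples passing these tests can then be added at once.

**Definition 4.** A node $\gamma$ of $r$ is *exposed* to a pattern $p$ if

- $\gamma$ is a functor node of $p$, or
- $\gamma=\alpha\delta$ for twins $(\alpha,\beta)$ of $p$ such that $r$ fails $[\alpha\delta=\beta\delta]$.

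It is exposed to a set $J$ if it is exposed to a member of $J$. The *guard* $B(r,J)$ consists of the following tests in $A(r)$:

- **(B1)** the label tests at nodes exposed to $J$;
- **(B2)** the equality tests between variable nodes exposed to $J$;
- **(B3)** the tests $[\alpha\delta=\beta\delta]$, for twins $(\alpha,\beta)$ of a member of $J$, such that $r$ fails $[\alpha\delta'=\beta\delta']$ for all proper prefixes $\delta'$ of $\delta$.

Prefixes of exposed nodes are exposed, since equality of two subtrees is inherited by corresponding descendants. The guard is computable in polynomial time by inspecting the tests in $A(r)$.

**Lemma 10.**

1. If $L(r)\subseteq L(J)$, every ground tree passing all tests of $B(r,J)$ belongs to $L(J)$.
2. If $L(r)\cap L(p)\ne\emptyset$ and no variable node of $r$ is exposed to $p$, then $r\le p$.

*Proof.* Let $J$ be any set of patterns, and let a ground tree $s$ pass $B(r,J)$. By (B1), the exposed nodes of $r$ are nodes of $s$. By (B2), there is a ground substitution $\tau$ with $\tau(z)=s/\gamma$ whenever an exposed node $\gamma$ carries the variable $z$. Choose its other values arbitrarily and put $w=\tau(r)$.

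*Claim.* If $p\in J$ and $w\in L(p)$, then $s\in L(p)$.

Call a path *fixed* if each of its prefixes that is a node of $r$ is exposed. A fixed path is a node of $s$ iff it is a node of $w$, and then the labels agree. Indeed, $s$ and $w$ have the same labels at exposed functor nodes of $r$, and the same subtrees at exposed variable nodes.

The functor nodes of $p$ are fixed, so $s$ passes the label tests of $p$. Suppose that $s/\alpha\ne s/\beta$ for twins $(\alpha,\beta)$ of $p$. Then some $\alpha\delta$ and $\beta\delta$ are nodes of $s$ with different labels. If $r$ passed $[\alpha\delta'=\beta\delta']$ for a prefix $\delta'$ of $\delta$, the shortest such prefix would give a test (B3) failed by $s$. So there is no such prefix, and both $\alpha\delta$ and $\beta\delta$ are fixed. Their labels then differ in $w$, contrary to $w\in L(p)$. The claim follows by Lemma 1(1).

Part 1 is now immediate. For part 2, put $J=\{p\}$. All values of $\tau$ are arbitrary, so we may arrange $w\in L(p)$. Every $s\in L(r)$ passes the guard. Thus $L(r)\subseteq L(p)$, and $r\le p$. □

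The next lemma connects exposed nodes with Theorem 5.

**Lemma 11.** Let $r\le q$. Let $v$ be a linear instance of $q$ with $v\le p$ and $L(v)\cap L(r)\ne\emptyset$. Then every node of $r$ exposed to $p$ is a functor node of $v$.

*Proof.* Functor nodes of $p$ are functor nodes of $v$. Now let $(\alpha,\beta)$ be twins of $p$, and let $\alpha\delta$ be a node of $r$ that is not a functor node of $v$. We must show that $r$ passes $[\alpha\delta=\beta\delta]$.

The path $\alpha\delta$ is a node of a common ground instance of $r$ and $v$. Hence one of its prefixes is a variable node of $v$. As $\alpha$ is a node of $v$, this prefix has the form $\alpha\delta'$. Since $v/\alpha=v/\beta$, the nodes $\alpha\delta'$ and $\beta\delta'$ are twins of $v$. By (L2) they are copies of one site, and so are $\alpha\delta$ and $\beta\delta$. Applying $(*)$ to $r$ finishes the proof. □

As a first application we decide containment. The operation of splitting a variable over all functors is standard; compare [12].

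**Lemma 12.** For $\sharp J\le k$, the inclusion $L(r)\subseteq L(J)$ is decidable in time $2^{O(k^2)}(|r|+\|J\|)^{O(1)}$.

*Proof.* Start with the list containing only $r$. For each $p\in J$ in turn, perform $k-1$ rounds. In a round, consider each listed pattern $t$ that has a variable node exposed to $p$, and choose the variable $z$ at one such node. Replace $t$ by the $\sharp\Sigma$ patterns obtained by substituting for $z$ a functor with fresh distinct variables as arguments. At the end, accept iff every listed pattern is an instance of a member of $J$.

The list has at most $(\sharp\Sigma)^{k(k-1)}$ members, each of size $O(k^2|r|)$. Their languages partition $L(r)$. So the time bound holds, and acceptance implies the inclusion.

Conversely, assume the inclusion. Let $t^*$ be a final pattern and let $w\in L(t^*)$. Theorem 5 gives $p\in J$ and a linear instance $v$ of $r$ of weight less than $k$ with $w\le v\le p$. Follow the listed pattern $t$ matching $w$ through the rounds for $p$.

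By Lemma 11, a variable node $\gamma$ of $t$ exposed to $p$ is a functor node of $v$. It is not a functor node of $r$, so $\bar\gamma\in\Gamma(v)$. Splitting its variable turns $\bar\gamma$ from a variable node of $t$ into a functor node. Each split therefore uses a new element of $\Gamma(v)$, and after $k-1$ rounds no variable node is exposed to $p$. Lemma 10(2) now gives $t^*\le t\le p$. □

The second application shows that, inside $L(q)$, passing a guard is ensured by tests on a few sites.

**Lemma 13.** Let $r\le q$. For each $p\in J$, let $v_p\le p$ be a linear instance of $q$ whose language meets $L(r)$. Put $\Gamma=\bigcup_{p\in J}\Gamma(v_p)$. If $s\in L(q)$ passes every test in $A(r)$ whose paths all lie in $\Gamma$, then $s$ passes $B(r,J)$.

*Proof.* Call a path *controlled* if it is a functor node of some $v_p$. We prove three statements.

(a) *The tree $s$ passes each $[\gamma:f]\in A(r)$ with $\gamma$ controlled.* This is clear if $\gamma$ is a functor node of $q$. Otherwise $\bar\gamma\in\Gamma$ by (L1), and we use $(*)$ and the hypothesis on $s$. Applying (a) to parents also shows that every common node of $r$ and some $v_p$ is a node of $s$.

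(b) *The tree $s$ passes $[\gamma=\gamma']$ for controlled twins $\gamma,\gamma'$ of $r$.* Both are nodes of $s$ by (a). Neither is a functor node of $q$, so $\bar\gamma,\bar\gamma'\in\Gamma$. If these sites coincide, use $(*)$. If they differ, $r$ passes $[\bar\gamma=\bar\gamma']$. Then so does $s$, and we again use $(*)$.

(c) *If both $r$ and some $v_p$ pass $[\gamma=\gamma']$, then so does $s$.* Both paths are nodes of $s$ by (a). We use induction on $|v_p/\gamma|$. If $v_p/\gamma$ is a variable, apply (L2) and $(*)$. Otherwise both paths are controlled. If $r/\gamma$ is a variable, apply (b). In the remaining case, $r$ has the same functor $f$ at both paths. So does $s$, by (a), and so does $v_p$, since it has a common instance with $r$. The induction hypothesis applies to each pair of corresponding children.

Exposed nodes are controlled by Lemma 11, so (a) and (b) cover the tests (B1) and (B2). Consider a test $[\alpha\delta=\beta\delta]$ of type (B3) arising from $p$. If $\delta$ is empty, $\alpha\delta$ is a node of $v_p$. Otherwise its parent is exposed to $p$. The parent is then a functor node of $v_p$ with the same label as in $r$, so again $\alpha\delta$ is a node of $v_p$. Since $v_p/\alpha=v_p/\beta$, the pattern $v_p$ passes the test, and (c) applies. □

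The procedure branches on an uncovered example, as in the covering algorithm of Langerman and Morin [11]. Their search depth is bounded by a dimension of the input. Here it will be bounded by Lemma 13.

**Algorithm 3.** ($\mathrm{REFINE}(S,P,C)$) Explore the following search tree, starting with $R_j=T_j=\emptyset$ for $1\le j\le k$. Fail if no branch returns a result.

1. If $\bigcup_jT_j=S$, return $\{\operatorname{lg}(T_j)\mid T_j\ne\emptyset\}$.
2. Take the first $s\in S-\bigcup_jT_j$.
3. Branch over all $j$ such that $s$ passes $c_j$ and $\sharp R_j<2k^2$. Add $s$ to $R_j$, and put $r:=\operatorname{lg}(R_j)$.
4. Branch over all $J\subseteq P$ with $L(r)\subseteq L(J)$. Replace $T_j$ by the set of members of $S$ that pass $c_j$ and all tests of $B(r,J)$. Go to Step 1.

*Proof of Proposition 6.* A branch makes at most $2k^3$ insertions, with at most $k2^k$ choices for each. Together with Lemma 12, this gives the time bound.

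By Lemma 1, every ground instance of $\operatorname{lg}(T_j)$ passes $c_j$ and the guard that defined $T_j$. It belongs to $L(P)$ by Lemma 10(1). So any returned set has property 1.

For property 2, let $q_1,\dots,q_k$ be as stated there. We describe a successful branch, ignoring at first the bound on $\sharp R_j$. In Step 3, choose $j$ with $s\in L(q_j)$. Then $s$ passes $c_j$, and $r\le q_j$. In Step 4, let $J$ consist of those $p\in P$ for which some linear instance $v$ of $q_j$ has weight less than $k$ and satisfies
$$v\le p,\qquad L(v)\cap L(r)\ne\emptyset.$$
Theorem 5 gives $L(r)\subseteq L(J)$, so this choice is allowed. Since $R_j\subseteq T_j$ after Step 4, no example is selected twice. The branch therefore ends with success.

It remains to bound $\sharp R_j$ on this branch. Fix $j$, let $s_1,\dots,s_m$ be the examples inserted into $R_j$ in order, and put $r_i=\operatorname{lg}\{s_1,\dots,s_i\}$. When a pattern $p$ first enters the set $J$ for this index, fix a witness $v_p$. It remains a witness later, because $L(r_i)$ grows with $i$. The union $\Gamma$ of all these sets $\Gamma(v_p)$ has at most $k(k-1)$ elements.

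Let $W_i$ be spanned by the vectors of the tests in $A(r_i)$ whose paths all lie in $\Gamma$. Then $W_{i+1}\subseteq W_i$ and $\dim W_1\le2\sharp\Gamma$. When $s_{i+1}$ is selected, it passes $c_j$ but is not in $T_j$. Hence it fails the current guard of $r_i$. By Lemma 13 it fails some $c\in A(r_i)$ with paths in $\Gamma$. Then $r_{i+1}$ also fails $c$, and Lemma 2 gives $\vec c\in W_i-W_{i+1}$.

Thus $m\le2k(k-1)+1\le2k^2$, and the branch respects the bound in Step 3. □

## 5 A Lower Bound on the Exponent

The Strong Exponential Time Hypothesis (SETH) [9] asserts that for every $\eta>0$ there is a $d$ such that satisfiability of $d$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$. We show that it forces the exponent in Theorem 9 to grow linearly with $k$.

Fix $k\ge2$ and an alphabet with a functor of arity at least two. For every $n$ there is a pattern $h$ of size $O(n)$ whose variables $x_0,\dots,x_{n-1}$ occur once each. We call their indices *coordinates*.

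Let $U$ be the finite set of ground trees having at most $k$ nodes with a label other than $a$. Let $G$ be the set of maps $g:\{0,\dots,n-1\}\to U$ that depend on at most $2k$ binary digits of the argument. For fixed $k$ we have $\sharp G=O((\log n)^{2k})$. Any $2k$ distinct numbers can be told apart by at most $2k$ digits, so every map from at most $2k$ coordinates to $U$ extends to a member of $G$.

For a set $Z$ of coordinates, define $S_Z\subseteq L(h)$ as follows. For each $g\in G$, it contains the instance with $x_i=a$ for $i\in Z$ and $x_i=g(i)$ for $i\notin Z$.

**Lemma 14.** Let $\sharp Q\le k$ and $L(h)\not\subseteq L(Q)$. There is a set $I$ of at most $k$ coordinates such that $S_Z\not\subseteq L(Q)$ whenever $Z\cap I=\emptyset$.

*Proof.* Choose $w=\tau(h)\in L(h)-L(Q)$ with as few sites labeled differently from $a$ as possible. A mutation at such a site lowers their number, so the mutant lies in $L(Q)$. By Lemma 4 there are at most $k$ such sites. Hence every $\tau(x_i)$ is in $U$, and $I=\{i\mid\tau(x_i)\ne a\}$ has at most $k$ elements.

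For each $q\in Q$, choose a test in $A(q)$ failed by $w$. The failure is certified by at most two labels of $w$: one label that contradicts the test or blocks one of its paths, or two differing labels in the compared subtrees. On $L(h)$, the outcome of a label test depends on at most one coordinate. So there is a set $D$ of at most $2k$ coordinates such that every member of $L(h)$ agreeing with $w$ on $D$ lies outside $L(Q)$.

Take $g\in G$ agreeing with $\tau$ on $D$. If $Z\cap I=\emptyset$, the corresponding member of $S_Z$ still agrees with $w$ on $D$. □

**Theorem 15.** *Assume SETH. Let $\Sigma$ contain a functor of arity at least two, and let $k\ge2$ and $\varepsilon>0$. No consistent and conservative machine identifies $\mathcal{TPL}(\Sigma)^k$ with time $O(\|S_i\|^{k-\varepsilon})$ at stage $i$.*

*Proof.* Suppose that such a machine exists, where we may assume $\varepsilon\le1$. We first pass from satisfiability to hitting sets, following Pătraşcu and Williams [15].

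Divide the $\nu$ variables of a $d$-CNF formula into $k$ nearly equal blocks. Introduce one coordinate for each assignment to each block, so that $n\le k2^{\lceil\nu/k\rceil}$. Form a family $\mathcal Z$ of sets of coordinates. For each block, it contains the set of all assignments to that block. For each disjunction of the formula, it contains the set of block assignments satisfying that disjunction. The formula is satisfiable iff some set of at most $k$ coordinates meets every member of $\mathcal Z$.

Feed the machine the sample $S=\bigcup_{Z\in\mathcal Z}S_Z$, and let $Q$ be its last guess. We claim that the formula is satisfiable iff $S_\emptyset\not\subseteq L(Q)$.

If $S_\emptyset\not\subseteq L(Q)$, Lemma 14 applies. Since $S\subseteq L(Q)$, the resulting set $I$ meets every member of $\mathcal Z$.

Conversely, let $I$ be a hitting set with $\sharp I\le k$. The ground instances of $h$ in which $x_i=a$ for some $i\in I$ form a $k$-union $L$ with $S\subseteq L\subsetneq L(h)$. If $L(h)\subseteq L(Q)$, the conservative machine would keep the wrong guess $Q$ forever when its input is continued to an enumeration of $L$. So $L(h)\not\subseteq L(Q)$, and Lemma 14 gives $S_\emptyset\not\subseteq L(Q)$. This proves the claim.

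For fixed $d$ and $k$, the sets $S$ and $S_\emptyset$ consist of polynomially many trees in $\nu$, each of size $O(2^{\nu/k})$. Constructing these trees and matching them against $Q$ takes nearly linear time per tree. Satisfiability is therefore decided in time $2^{(1-\varepsilon/k)\nu}\operatorname{poly}(\nu)$. As $\varepsilon/k$ is independent of $d$, this contradicts SETH. □

## 6 Discussions

Compactness is not needed for polynomial time inference of unions of tree pattern languages. For alphabets with a functor of arity at least two, the best exponent of the update time is at most $2k+O(1)$, and under SETH it is at least $k$. We have not determined it exactly. We have also not optimized the factor $2^{O(k^4)}$, and when $\sharp\Sigma>k$ the algorithm of [4] remains the simpler choice.

Algorithm 1 may be started from any set $P$ of at most $k$ patterns covering the sample. The proof of Lemma 7 shows that it then finds a minimal union inside $L(P)$. Comparing the result with $P$ by Lemma 12 decides whether $L(P)$ was already minimal. Thus, for fixed $k$, a union proposed by another method can be checked for minimality, and improved to a minimal one, in polynomial time.
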